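# The Exact Price of Model Mismatch for Ridge and Reduced-Rank Estimation in the Stochastic Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank estimators can outperform the linear minimum mean-square-error (MMSE) estimator in the model $\mathbf y=H\mathbf x+\sqrt\epsilon\,\mathbf n$ when only a perturbed copy of $H$ is available. We ask how much of the loss caused by the perturbation is unavoidable, and whether rank reduction removes the rest. Loss is measured by the ratio to the error of the MMSE estimator that knows $H$. Let the perturbation have spectral norm at most $\delta$, and put $d=\delta^2/\epsilon$. The best guarantee on the error covariance is exactly the factor $1+d$, for every observed full-rank matrix with at least two columns and regardless of its conditioning. One ridge estimator attains it, and no other linear estimator does. For the mean-square-error, the mismatched MMSE estimator pays exactly $(1+d/2)^2$. We also find the exact factors for the reduced-rank MMSE and truncated SVD estimators with the best choice of rank. Both are asymptotically four times the optimum. The guarantee $1+d$ extends to nonlinear perturbations. For $m\times m$ matrices, $m\ge4$, observed with independent Gaussian errors of variance $\tau^2$, the minimax factor is exactly $1+m\tau^2/\epsilon$.

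**Keywords:** robust linear estimation, reduced-rank estimation, ridge estimator, competitive ratio

## 1. Introduction

The linear MMSE estimator, or Wiener filter, is the standard way to recover a random vector $\mathbf x$ from $\mathbf y=H\mathbf x+\sqrt\epsilon\,\mathbf n$ [1]. Its construction requires the array response matrix $H$. When an inexact matrix is used in its place, the mean-square-error (MSE) may grow considerably.

Rank reduction is a classical remedy [2]. Piotrowski and Yamada [3] analysed it for ill-conditioned $H$ at high signal-to-noise ratio (SNR). They gave sufficient conditions for the reduced-rank MMSE and truncated SVD estimators to improve on the mismatched MMSE estimator, and proposed ridge estimators for further study. Their results compare mismatched estimators with one another. This leaves open how close any of them comes to the estimator that knows $H$, and how close it is possible to come.

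Comparison with such an oracle is the competitive approach of Eldar and Merhav. Their minimax regret [4] and minimax ratio [5] estimators treat a known $H$ and an uncertain signal covariance. The approach was carried over to uncertain matrices in [6–8]. In [7, 8] the oracle term is replaced by its first-order expansion, even for the scalar channel of [7].

Ridge estimators arise in worst-case least squares [9] and when model error is treated as additional noise [10]. The latter construction is optimal on average over a random model, see, e.g., [11], which gives no guarantee for an individual $H$. For a fixed matrix observed in noise, shrinkage of the inverse is studied in [12], and admissibility in the related control problem in [13, 14]. For regression with an exactly observed design, [15, 16] show that truncation is never much worse than ridge.

We solve the minimax ratio problem for an uncertain matrix without linearization, and with no assumption on singular vectors, spectral gaps or the size of the perturbation. The optimal estimator is a familiar one. To our knowledge, its guarantee, the matching lower bound, its uniqueness and the exact cost of rank reduction are new, as are the extensions to nonlinear and Gaussian perturbations.

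Section 2 fixes notation, and Section 3 defines the price of mismatch. Section 4 determines the optimal price and the prices of the estimators of [3]. Section 5 contains the extensions, Section 6 a numerical example, and Section 7 closing remarks. Proofs are given in Appendices A–G, and the standard facts they use are collected in Appendix H.

## 2. Preliminaries

### 2.1. Stochastic Linear Model

Let
$$\mathbf y=H\mathbf x+\sqrt\epsilon\,\mathbf n,\qquad H\in\mathbb R^{n\times m},\quad n\ge m,\quad \epsilon>0,$$
where $\mathbf x$ and $\mathbf n$ are centred and uncorrelated, with identity covariance matrices. The designer knows $\epsilon$ and the perturbed matrix
$$X=H+\Delta=\sum_{i=1}^m\sigma_iu_iv_i^t,\qquad \sigma_1\ge\dots\ge\sigma_m>0,$$
written here through its singular value decomposition (SVD). We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

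### 2.2. Linear Estimation: Oracle, Ridge and Reduced-Rank Estimators

The estimate $W\mathbf y$ has error covariance and MSE
$$C(W,H)=(WH-I)(WH-I)^t+\epsilon WW^t,\qquad J(W,H)=\operatorname{tr}C(W,H).$$
The *oracle* is the MMSE estimator built from the true $H$. Its error covariance and MSE are [1]
$$C_*(H)=\epsilon B^{-1},\qquad J_*(H)=\epsilon\operatorname{tr}B^{-1},\qquad B=H^tH+\epsilon I.$$

The ridge estimator with loading $\eta>0$ is
$$W_\eta=RX^t,\qquad R=(X^tX+\eta I)^{-1}.$$
The mismatched MMSE estimator is $W_\epsilon$. The reduced-rank estimators of [3] are
$$W_{r\text{-MMSE}}=\sum_{i\le r}\frac{\sigma_i}{\sigma_i^2+\epsilon}v_iu_i^t,\qquad W_{r\text{-SVD}}=\sum_{i\le r}\frac1{\sigma_i}v_iu_i^t .$$
We allow every rank $0\le r\le m$.

## 3. The Price of Model Mismatch

Fix a known bound $\delta>0$ on $\|\Delta\|$ and put $d=\delta^2/\epsilon$. The first definition concerns one observed matrix and all linear functionals of $\mathbf x$ at once.

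**Definition 1.** The *covariance price* of $W$ at $X$ is the least $K$ such that $C(W,H)\preceq K\,C_*(H)$ whenever $\|X-H\|\le\delta$.

The second concerns the total MSE of a design rule.

**Definition 2.** The *MSE price* of a rule $X\mapsto W(X)$ is
$$\sup_X\ \sup_{\|X-H\|\le\delta}\frac{J(W(X),H)}{J_*(H)}.$$

**Remark 1.** Taking traces shows that a rule with covariance price at most $K$ at every $X$ has MSE price at most $K$.

## 4. Exact Prices for Norm-Bounded Perturbations

### 4.1. Direct Evaluation of the Error Covariance

The following identity is the main tool. It holds for all $X$, $H$ and $\delta$, whether or not $\|\Delta\|\le\delta$.

**Proposition 1.** Let $\eta>0$, $c=(\eta+\epsilon+\delta^2)/(2\eta)$ and $D=R-cB^{-1}$. Then
$$C(W_\eta,H)=\eta c^2B^{-1}-\eta DBD-W_\eta(\delta^2I-\Delta\Delta^t)W_\eta^t-\eta R(\delta^2I-\Delta^t\Delta)R.\tag{1}$$
Consequently, if $\|\Delta\|\le\delta$, then
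$$C(W_\eta,H)\preceq\frac{(\eta+\epsilon+\delta^2)^2}{4\eta\epsilon}\,C_*(H).\tag{2}$$

*Proof:* See Appendix A.

The factor in (2) is smallest for $\eta=\epsilon+\delta^2$, where it equals $1+d$. No other linear estimator matches this value, however favourable $X$ may be.

**Theorem 1.**

1. Let $m\ge2$. At every $X$, the least covariance price over all $W\in\mathbb R^{m\times n}$ is $1+d$, and $W_{\epsilon+\delta^2}$ is the only minimizer.
2. For every $m\ge1$, the least MSE price over all rules is $1+d$, attained by the same estimator.

*Proof:* See Appendix B.

### 4.2. The Price of Rank Reduction

For estimators that share the singular vectors of $X$, the problem reduces to one dimension.

**Proposition 2.** Let $W=\sum_iw_iv_iu_i^t$ and $\|\Delta\|\le\delta$. Define
$$L_i(z)=1-\frac{w_i}{\sigma_i}(z+\sigma_i^2-\delta^2-\epsilon)+w_i^2z.$$
Then
$$\frac{J(W,H)}{J_*(H)}\le\max_i\ \max_{0\le z\le\epsilon+(\sigma_i+\delta)^2}\frac{zL_i(z)}\epsilon.\tag{3}$$

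*Proof:* See Appendix C.

**Theorem 2.** For all $n\ge m\ge1$:

1. The MSE price of the mismatched MMSE estimator is $(1+d/2)^2$.
2. The least MSE price of $W_{r\text{-SVD}}$ over all choices $r=r(X)$ is
$$K_{\rm SVD}=2(1+d)+2\sqrt{d(1+d)}.$$
It is attained by retaining the singular values above $\sqrt{\epsilon+\delta^2}$.
3. The least MSE price of $W_{r\text{-MMSE}}$ over all choices $r=r(X)$ is
$$K_{\rm MMSE}=\begin{cases}(1+d/2)^2,&d\le2+4\sqrt2,\\ 1+(s+\sqrt d)^2,&d>2+4\sqrt2,\end{cases}$$
where $s$ is the largest real root of $s^3+(1-d)s+2\sqrt d$. In the first case it is attained by $r=m$. In the second it is smaller than $(1+d/2)^2$ and is attained by retaining the singular values above $s\sqrt\epsilon$.

Both $K_{\rm SVD}/(1+d)$ and $K_{\rm MMSE}/(1+d)$ exceed $1$, and both tend to $4$ as $d\to\infty$. Neither price decreases if $r$ may also depend on $H$.

*Proof:* See Appendix D.

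### 4.3. Interpretation of Theorems 1 and 2

**Remark 2.** As $\epsilon\to0$ with $\delta$ fixed, the mismatched MMSE estimator pays about $d^2/4$, the reduced-rank estimators about $4d$, and the ridge estimator about $d$. Rank reduction thus restores the correct order at high SNR, which supports the thesis of [3]. It still falls 6 dB short of the optimum, and better rank selection cannot close the gap.

**Remark 3.** At each $X$, the perturbed singular values model of [3, Section 4] understates the covariance price. In that model $H=\sum_i\gamma_iu_iv_i^t$, so all terms of (1) are diagonal in the basis $(v_i)$. For $\eta=\epsilon+\delta^2$, equality in the $i$-th entry of (2) would require both $|\gamma_i-\sigma_i|=\delta$ and $\gamma_i^2=\sigma_i^2+\delta^2$, which is impossible. The extremal perturbations of Appendix B couple two singular directions.

**Remark 4.** In general, knowledge of the true covariance of $\mathbf y$ does not lower the price, even for nonlinear estimators. Let $n=m$ be even, let $\mathbf x,\mathbf n$ be independent and Gaussian, and take $X=\sigma I$ and $H_\pm=\sigma I\pm\delta\Omega$, with $\Omega$ orthogonal and skew-symmetric. Both matrices give $\mathbf y$ the same law. If the sign is chosen by a fair coin, the Bayes estimator is therefore the average of the two oracles, which is $W_{\epsilon+\delta^2}$. Its MSE is $m(\epsilon+\delta^2)/(\sigma^2+\epsilon+\delta^2)=(1+d)J_*(H_\pm)$.

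## 5. Extension to Nonlinear and Random Perturbations

### 5.1. Objectives

We show that:

1. the factor $1+d$ remains valid when both the perturbation and the oracle are nonlinear;
2. for square Gaussian perturbations, the exact price is obtained by replacing $\delta^2$ with $m\tau^2$.

The second claim does not follow from Theorem 1, because $\|\Delta\|^2$ is about $4m\tau^2$ for large $m$.

### 5.2. Results for Nonlinear Perturbations

**Theorem 3.** Let $\mathbf x,\mathbf n$ be independent standard Gaussian vectors and
$$\mathbf y=X\mathbf x-g(\mathbf x)+\sqrt\epsilon\,\mathbf n,$$
where $g$ is continuously differentiable and $\delta$-Lipschitz, with $\mathbb Eg(\mathbf x)=0$. Then the error covariance of $W_{\epsilon+\delta^2}\mathbf y$ is at most $1+d$ times that of $\mathbb E[\mathbf x\mid\mathbf y]$, in the order $\preceq$.

*Proof:* See Appendix E.

The conditional mean uses full knowledge of $g$, whereas the ridge estimator uses only $\delta$. By Theorem 1, the constant is already sharp for linear $g$.

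### 5.3. Case Study: Square Gaussian Perturbations

Let $n=m$, let $H$ be an arbitrary fixed matrix, and let $\Delta=\tau G$, where $\tau>0$ and $G$ has independent standard normal entries. With $\delta^2=m\tau^2$, the matrices $\delta^2I-\Delta\Delta^t$ and $\delta^2I-\Delta^t\Delta$ in (1) have mean zero. They are, however, correlated with the estimator. The next lemma evaluates this correlation.

**Lemma 1.** Let $\tau=1$, $\eta=\epsilon+m$ and $D=R-B^{-1}$. Put $b=\operatorname{tr}B^{-1}$, $\Theta=\operatorname{tr}(DBD)$, $S_k=\operatorname{tr}[(\eta R)^k]$ and
$$T=4S_2-4S_3+2S_1^2-3S_1S_2-S_1^3.$$
Then
$$\mathbb EJ(W_\eta,H)=\eta b-\eta\,\mathbb E\Theta+\eta^{-2}\,\mathbb ET.\tag{4}$$

*Proof:* See Appendix F.

The last term of (4) can be positive, but for $m\ge4$ it never outweighs the second.

**Theorem 4.** For $n=m\ge4$ and all $\epsilon,\tau>0$,
$$\min_{W(\cdot)}\ \sup_H\frac{\mathbb EJ(W(H+\tau G),H)}{J_*(H)}=1+\frac{m\tau^2}\epsilon.$$
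The minimum is over all measurable rules and is attained by $W_{\epsilon+m\tau^2}$. For $m\le3$ the right-hand side is still a lower bound, and the same estimator is within the factor $\left(1+\frac4{7m^2}\right)^2$ of it.

*Proof:* See Appendix G.

## 6. Numerical Example

The $4\times4$ example of [3, Section 6] has $\epsilon=4.928\cdot10^{-4}$ and $\|\Delta\|=0.034$. Taking $\delta=0.034$ gives $d\approx2.35$. Table 1 evaluates Theorems 1 and 2 for this value and for a larger one.

**Table 1.** Exact MSE prices, rounded.

| Estimator | $d\approx2.35$ | $d=100$ |
|---|---|---|
| Ridge, $\eta=\epsilon+\delta^2$ | 3.35 | 101 |
| Mismatched MMSE | 4.72 | 2601 |
| $r$-MMSE, best rank | 4.72 | 395 |
| $r$-SVD, best rank | 12.3 | 403 |

In that example the singular values of $X$ are $3.894,\ 2.435,\ 0.934,\ 0.022$, and those of $H$ are $3.889,\ 2.426,\ 0.923,\ 0.003$. With common singular vectors, these rounded values give an MSE of about $0.99$ for the ridge estimator and $0.98$ for the oracle. Every estimator of rank three has MSE at least $1$, and [3] reports $1.116$ for the mismatched MMSE estimator.

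The perturbation in [3] was drawn with $\tau=0.01$. For this distribution, Theorem 4 guarantees an expected MSE of at most $1.82\,J_*(H)$ for every $4\times4$ matrix $H$.

## 7. Conclusion

Model error of norm at most $\delta$ costs exactly the factor $1+\delta^2/\epsilon$, whatever the conditioning of the observed matrix. A ridge estimator pays this factor, while the best rank reduction pays four times as much at high SNR. Square Gaussian errors cost exactly $1+m\tau^2/\epsilon$ for $m\ge4$. We have not determined the exact Gaussian price for $m\le3$, for $n>m$, or within the reduced-rank families.

## Appendix A. Proof of Proposition 1

Since $W_\eta H-I=-\eta R-RX^t\Delta$,
$$C(W_\eta,H)=R\left[\eta^2I+\eta(X^t\Delta+\Delta^tX)+X^t(\Delta\Delta^t+\epsilon I)X\right]R.$$
Expanding $B=(X-\Delta)^t(X-\Delta)+\epsilon I$ gives
$$X^t\Delta+\Delta^tX=X^tX+\Delta^t\Delta+\epsilon I-B.$$
The matrix in square brackets therefore equals
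$$(\eta+\epsilon+\delta^2)R^{-1}-\eta B-X^t(\delta^2I-\Delta\Delta^t)X-\eta(\delta^2I-\Delta^t\Delta).$$
Now (1) follows from $2\eta cR-\eta RBR=\eta c^2B^{-1}-\eta DBD$. If $\|\Delta\|\le\delta$, the three subtracted matrices in (1) are positive semidefinite, which gives (2). ∎

## Appendix B. Proof of Theorem 1

Put $\eta=\epsilon+\delta^2$. Both upper bounds follow from (2).

**An extremal pair.** For $i\ne j$ and $\theta\in\{-1,1\}$, define the unit vectors
$$z=\frac{\sqrt{\sigma_j}\,v_i+\theta\sqrt{\sigma_i}\,v_j}{\sqrt{\sigma_i+\sigma_j}},\qquad p=\frac{\sqrt{\sigma_j}\,u_i-\theta\sqrt{\sigma_i}\,u_j}{\sqrt{\sigma_i+\sigma_j}}.$$
They satisfy $p^tXz=0$ and $\|Xz\|^2=\|X^tp\|^2=\sigma_i\sigma_j$. Set
$$\Delta_0=\delta\left(pz^t-\frac{(Xz)(X^tp)^t}{\sigma_i\sigma_j}\right),\qquad H_\pm=X\pm\Delta_0.$$
Because $p\perp Xz$ and $z\perp X^tp$, we have $\|\Delta_0\|=\delta$ and
$$\Delta_0z=\delta p,\quad\Delta_0^tp=\delta z,\quad\Delta_0^tXz=-\delta X^tp,\quad\Delta_0X^tp=-\delta Xz.\tag{5}$$
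Let $q=R^{-1}z$. By (5), $(H_\pm^tH_\pm+\epsilon I)z=q$ for both signs. Hence
$$q^tC_*(H_\pm)q=\epsilon\,q^tz>0.$$

**Lower bound and uniqueness.** Let $W$ be arbitrary and $w=W^tq$. Then
$$\tfrac12\sum_\pm q^tC(W,H_\pm)q=\|X^tw-q\|^2+\|\Delta_0^tw\|^2+\epsilon\|w\|^2.$$
This strictly convex function of $w$ is minimized when $(XX^t+\Delta_0\Delta_0^t+\epsilon I)w=Xq$. By (5), the solution is $w=Xz=W_\eta^tq$. The minimum equals $q^t(q-X^tXz)=\eta\,q^tz$.

Thus the covariance price of $W$ is at least $\eta/\epsilon=1+d$, and equality forces $W^tq=W_\eta^tq$. As $i,j,\theta$ vary, the vectors $z$ span $\mathbb R^m$, and so do the vectors $q$. Equality therefore forces $W=W_\eta$.

**The MSE price.** Let $E\in\mathbb R^{n\times m}$ have orthonormal columns. Take $X=\sigma E$ and $H_\pm=(\sigma\pm\delta)E$, with $\sigma>\delta$. For every $W$,
$$\tfrac12\sum_\pm J(W,H_\pm)\ge\|\sigma WE-I\|_F^2+\eta\|WE\|_F^2\ge\frac{m\eta}{\sigma^2+\eta},$$
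while $J_*(H_\pm)\le m\epsilon/(\sigma-\delta)^2$. Letting $\sigma\to\infty$ proves part 2. ∎

## Appendix C. Proof of Proposition 2

As in [3], put $\psi_i=u_i^tHv_i$ and $\phi_i=\|H^tu_i\|$. Then
$$J(W,H)=\sum_i\left[1-2w_i\psi_i+w_i^2(\phi_i^2+\epsilon)\right],\tag{6}$$
and the $i$-th summand is $v_i^tC(W,H)v_i\ge0$.

Let $z_i=2\sigma_i\psi_i-\sigma_i^2+\delta^2+\epsilon$. Squaring the inequalities $\|H^tu_i-\sigma_iv_i\|\le\delta$ and $\|Hv_i-\sigma_iu_i\|\le\delta$ gives
$$\phi_i^2+\epsilon\le z_i,\qquad 0<v_i^tBv_i\le z_i.$$
Also $z_i\le\epsilon+(\sigma_i+\delta)^2$, since $\psi_i\le\sigma_i+\delta$. It follows that
$$J(W,H)\le\sum_iL_i(z_i),\qquad J_*(H)\ge\sum_i\frac\epsilon{v_i^tBv_i}\ge\sum_i\frac\epsilon{z_i}.$$
A termwise comparison of the two sums gives (3). ∎

## Appendix D. Proof of Theorem 2

Dividing $X$, $H$ and $\delta$ by $\sqrt\epsilon$, we may assume $\epsilon=1$ and $d=\delta^2$. Put $F(\sigma)=1+(\sigma+\delta)^2$.

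**The inner maximum in (3).** There are three kinds of modes.

- For a discarded mode, $L=1$. The maximum is $F(\sigma)$, which increases with $\sigma$.
- For $w=1/\sigma$, $L=(1+d)/\sigma^2$. The maximum is $Q(\sigma)=(1+d)F(\sigma)/\sigma^2$, which decreases with $\sigma$.
- For $w=\sigma/(1+\sigma^2)$, we have $zL(z)=\zeta(2+d-\zeta)$ with $\zeta=z/(1+\sigma^2)$. This parabola increases up to $\zeta=1+d/2$, where it equals $(1+d/2)^2$.

In the third case, let $P(\sigma)$ be the value of the parabola at the endpoint
$$\zeta_+(\sigma)=\frac{F(\sigma)}{1+\sigma^2}=1+\frac{2\sigma\delta+d}{1+\sigma^2}.$$
We have $\zeta_+(\sigma_0)=1+d/2$ at $\sigma_0=(2+\sqrt{4+d})/\delta>1$. The derivative of $\zeta_+$ has the sign of $1-\sigma^2-\sigma\delta$, so $\zeta_+$ decreases to $1$ on $[\sigma_0,\infty)$. On this half-line the inner maximum is therefore $P(\sigma)$, and $P$ decreases strictly from $(1+d/2)^2$ towards $1+d$.

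**A lower bound for every rank.** Fix $\sigma_m=\sigma$, take $H=X+\delta u_mv_m^t$, and let the other singular values tend to infinity. Then $J_*(H)\to1/F(\sigma)$, and the last summand of (6) equals $L_m(F(\sigma))$. The last mode is either retained or discarded. Hence, for every $\sigma$ and however $r$ is chosen, the MSE price is at least
$$\min\{F(\sigma),Q(\sigma)\}\ \text{ for $r$-SVD},\qquad\min\{F(\sigma),P(\sigma)\}\ \text{ for $r$-MMSE}.\tag{7}$$
For $W_\epsilon$ it is at least $P(\sigma_0)$. Together with (2), this proves part 1.

**Truncated SVD.** The functions $F$ and $Q$ cross at $\sqrt{1+d}$, with common value $K_{\rm SVD}$. By (3), truncation at this point has price at most $K_{\rm SVD}$. By (7), no choice of rank does better.

**Reduced-rank MMSE.** With $h=\sqrt{4+d}$, the inequality $F(\sigma_0)\ge P(\sigma_0)$ reads $2+h+d\ge dh/2$. Substituting $d=h^2-4$ and dividing by $h+2$ gives $h^2-4h+2\le0$, that is, $d\le2+4\sqrt2$. In this range, (7) at $\sigma_0$ shows that $r=m$ is optimal.

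For larger $d$, the functions $F$ and $P$ cross exactly once in $(\sigma_0,\infty)$. Direct expansion gives
$$1-\frac{P(\sigma)}{F(\sigma)}=\frac{\sigma\left[\sigma^3+(1-d)\sigma+2\delta\right]}{(1+\sigma^2)^2},$$
so the crossing point is $s$. By (3) and (7), truncation at $s$ is optimal. Its price $F(s)=P(s)$ lies strictly between $1+d$ and $(1+d/2)^2$.

**Limits.** The cubic is positive for $\sigma\ge\sqrt d$. For fixed $\theta\in(0,1)$ and large $d$, it is negative at $\theta\sqrt d$. Thus $s/\sqrt d\to1$ and $K_{\rm MMSE}/(1+d)\to4$. The claims about $K_{\rm SVD}$ follow from its formula. ∎

## Appendix E. Proof of Theorem 3

Put $\eta=\epsilon+\delta^2$ and $f(x)=Xx-g(x)$. Let $H(x)$ be the Jacobian of $f$, so that $\|X-H(x)\|\le\delta$. Write $B(x)=H(x)^tH(x)+\epsilon I$ and $\bar B=\mathbb EB(\mathbf x)$.

Apply Fact 2 to the centred functions $q^t(W_\eta f(x)-x)$, $q\in\mathbb R^m$. This shows that the error covariance of $W_\eta\mathbf y$ is at most $\mathbb E\,C(W_\eta,H(\mathbf x))$.

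Dropping only the last two terms of (1) gives $C(W_\eta,H(x))\preceq2\eta R-\eta RB(x)R$, which is affine in $B(x)$. Hence the error covariance is at most
$$2\eta R-\eta R\bar BR=\eta\bar B^{-1}-\eta(R-\bar B^{-1})\bar B(R-\bar B^{-1})\preceq\eta\bar B^{-1}.$$
By Fact 3, the error covariance of $\mathbb E[\mathbf x\mid\mathbf y]$ is at least $\epsilon\bar B^{-1}$. ∎

## Appendix F. Proof of Lemma 1

Let $R'=(XX^t+\eta I)^{-1}$, so that $W_\eta^tW_\eta=R'-\eta R'^2$. The trace of (1) with $\delta^2=m$ is
$$J=\eta b-\eta\Theta+\operatorname{tr}\left[(R'-\eta R'^2)(GG^t-mI)\right]+\eta\operatorname{tr}\left[R^2(G^tG-mI)\right].\tag{8}$$

For the moment let $\eta>0$ be a free parameter. Write $t_k=\operatorname{tr}R^k$, $\partial_{ij}=\partial/\partial X_{ij}$ and $\operatorname{div}M=\sum_{i,j}\partial_{ij}M_{ij}$. From $\partial_{ik}R=-R(e_ke_i^tX+X^te_ie_k^t)R$ we obtain
$$\sum_k\partial_{ik}R_{jk}=-(XR^2+t_1XR)_{ij},\qquad\nabla t_1=-2XR^2.\tag{9}$$
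Using $X^tXR=I-\eta R$, it follows that
$$\operatorname{div}(XR)=mt_1-(t_1-\eta t_2)-t_1(m-\eta t_1)=-t_1+\eta t_2+\eta t_1^2.\tag{10}$$
Differentiation in $\eta$ and the product rule give, respectively,
$$\operatorname{div}(XR^2)=-2t_2+2\eta t_3-t_1^2+2\eta t_1t_2,$$
$$\operatorname{div}(t_1XR)=-t_1^2+\eta t_1t_2+\eta t_1^3-2t_2+2\eta t_3.$$
Applying Fact 1 twice and then (9),
$$\mathbb E\operatorname{tr}\left[R(G^tG-mI)\right]=\mathbb E\sum_{i,j,k}\partial_{ij}\partial_{ik}R_{jk}=-\mathbb E\operatorname{div}(XR^2+t_1XR)=\eta^{-2}\mathbb ET.$$

The quantity $T$ depends only on the singular values of $X$. The same computation for $X^t=H^t+G^t$ therefore gives
$$\mathbb E\operatorname{tr}\left[R'(GG^t-mI)\right]=\mathbb E\operatorname{tr}\left[R(G^tG-mI)\right]\quad\text{for all }\eta>0.$$
Since $\|R\|,\|R'\|\le1/\eta$, this identity may be differentiated in $\eta$. Hence the terms of (8) containing $R'^2$ and $R^2$ cancel in expectation, and (4) follows. ∎

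## Appendix G. Proof of Theorem 4

By scaling, take $\tau=1$. For the upper bounds, orthogonal invariance lets us take $H=\operatorname{diag}(\gamma_i)$. Put $\beta_i=\gamma_i^2+\epsilon$. Let $a_i\in(0,1]$ be the eigenvalues of $\eta R$, and set $\alpha=\mathbb ES_1$. The Cauchy–Schwarz inequality gives
$$|S_1/\eta-b|=|\operatorname{tr}D|\le\sqrt{b\Theta}.\tag{11}$$

**Pointwise bounds on $T$.** We have
$$T=\sum_ia_i^2(4-3S_1-4a_i)+S_1^2(2-S_1).$$
If $S_1\le4/3$, use $a(4-3S_1-4a)\le(4-3S_1)^2/16$ to get
$$T\le S_1\left(1+\tfrac12S_1-\tfrac7{16}S_1^2\right)\le\tfrac87S_1\le8-4S_1.$$
If $S_1>4/3$, then $T\le S_1^2(2-S_1)\le\min\{S_1,\,8-4S_1\}$. Moreover, $S_2\le S_1^2$ and $S_3\le S_1S_2\le S_1^3$. In all cases, therefore,
$$T\le\min\left\{\tfrac87S_1,\ 8-4S_1,\ 6S_1^2-8S_3\right\}.\tag{12}$$

**Upper bound for every $m$.** By (4), (11) and (12),
$$\mathbb EJ\le\eta b+\frac{8b}{7\eta}+\mathbb E\left[\frac8{7\eta}\sqrt{b\Theta}-\eta\Theta\right]\le\eta b\left(1+\frac4{7\eta^2}\right)^2.$$
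Since $\eta b=(1+m/\epsilon)J_*(H)$ and $\eta>m$, this is the bound claimed for $m\le3$.

Now let $m\ge4$. By (4), it suffices to prove $\eta^3\mathbb E\Theta\ge\mathbb ET$.

**Moment bounds.** By Fact 2, (9) and $\eta\ge4$,
$$\operatorname{Var}S_1\le\frac4\eta\,\mathbb E\sum_ia_i^3(1-a_i)\le\min\left\{\mathbb ES_3,\ \tfrac14\mathbb ES_2\right\}.$$
Combined with (12), this gives
$$\mathbb ET\le\min\left\{6\alpha^2,\ \tfrac87\alpha,\ 8-4\alpha\right\}.\tag{13}$$
Also $\mathbb ES_2\le\mathbb ES_1^2\le\alpha^2+\frac14\mathbb ES_2$ and $S_2\le S_1$, so $\mathbb ES_2\le\min\{\frac43\alpha^2,\alpha\}$. Hence
$$\mathbb E(S_1^2+S_2)\le\alpha\kappa,\qquad\kappa=\min\left\{\tfrac83\alpha,\ \alpha+\tfrac54\right\}.\tag{14}$$

**A lower bound on $\mathbb E\Theta$.** Let $N=\frac12(G^tX+X^tG)-mI$. Then $\mathbb EN=0$, and Fact 1 with (10) gives
$$-\eta\,\mathbb E\operatorname{tr}(DN)=-\eta\,\mathbb E\operatorname{tr}(RN)=\mathbb E\left[(m+1)S_1-S_1^2-S_2\right]\ge\alpha(m+1-\kappa).$$
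For $i\ne j$ we have $\mathbb EN_{ij}^2=\frac14(\gamma_i^2+\gamma_j^2)+m$, and $\mathbb EN_{ii}^2=\gamma_i^2+2m$. Using $4/(\beta_i+\beta_j)\le1/\beta_i+1/\beta_j$, we get
$$\sum_{i,j}\frac{2\,\mathbb EN_{ij}^2}{\beta_i+\beta_j}\le\frac{m(m+1)}2(1+2b).$$
Since $D$ is symmetric, $\Theta=\sum_{i,j}\frac12(\beta_i+\beta_j)D_{ij}^2$. If $\kappa\le5$, the Cauchy–Schwarz inequality and $\eta\ge m\ge4$ now yield
$$\eta^3\mathbb E\Theta\ge\frac{2\alpha^2(m+1-\kappa)^2}{(m+1)(1+2b)}\ge\frac{2\alpha^2(5-\kappa)^2}{5(1+2b)}.\tag{15}$$

**Comparison.** Suppose that $\eta^3\mathbb E\Theta<\mathbb ET$. Then (13) implies $\alpha<2$, so $\kappa<5$. It also implies $\mathbb E\Theta\le8\alpha/(7\eta^3)\le\alpha/(14\eta)$. By (11),
$$b\le\frac\alpha\eta+\frac b4+\mathbb E\Theta,\qquad\text{so}\qquad b\le\frac{10\alpha}{7\eta}\le\frac{5\alpha}{14}.$$
Thus (15) gives
$$\eta^3\mathbb E\Theta\ge\Phi(\alpha):=\frac{14\alpha^2(5-\kappa)^2}{5(7+5\alpha)}.$$
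We compare $\Phi$ with (13) on three ranges.

- If $\alpha\le\frac15$, then $\Phi(\alpha)\ge\frac{14}{40}\left(\frac{67}{15}\right)^2\alpha^2>6\alpha^2$.
- On each of $[\frac15,\frac34]$ and $[\frac34,\frac74]$, $\kappa$ is affine, so $\Phi(\alpha)/\alpha$ is log-concave and is smallest at an endpoint. Its values at $\frac15,\frac34,\frac74$ exceed $1.39,\ 1.75,\ 1.24$, respectively. Hence $\Phi(\alpha)>\frac87\alpha$.
- If $\frac74\le\alpha<2$, then $5-\kappa\ge\frac74$ and $\alpha^2/(7+5\alpha)\ge\frac7{36}$. Hence $\Phi(\alpha)>1\ge8-4\alpha$.

In every range $\Phi(\alpha)>\mathbb ET$, a contradiction. This proves the upper bound for $m\ge4$.

**Lower bound for every rule.** Draw $H=\mu I+\rho G'$, where $G'$ is an independent copy of $G$. Given $X$, the entries of $H$ are independent with variance $\nu=\rho^2/(1+\rho^2)$, and $H$ has mean $\widehat H=\mu I+\nu(\rho G'+G)$. With $\eta'=\epsilon+m\nu$, every rule satisfies
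$$\mathbb E[J\mid X]=\|W\widehat H-I\|_F^2+\eta'\|W\|_F^2\ge\eta'\operatorname{tr}(\widehat H^t\widehat H+\eta'I)^{-1}.$$
Fatou's lemma gives $\liminf_{\mu\to\infty}\mu^2\,\mathbb EJ\ge m\eta'$.

On the other hand, $\mu\le\sigma_{\min}(H)+\rho\|G'\|$, so $\mu^2\|B^{-1}\|\le2+2\rho^2\|G'\|^2/\epsilon$. Dominated convergence gives $\mu^2\,\mathbb EJ_*(H)\to m\epsilon$.

A ratio bound valid for every $H$ remains valid after averaging both sides over $H$, so it is at least $\eta'/\epsilon$. Letting $\rho\to\infty$ completes the proof. ∎

## Appendix H. Known Results Used

In Facts 1 and 2, $\xi$ is a standard Gaussian vector and $h$ is a continuously differentiable real function such that $h$ and $\nabla h$ grow at most polynomially.

**Fact 1 (Stein's identity [17]).** $\mathbb E[\xi_ih(\xi)]=\mathbb E[\partial_ih(\xi)]$.

**Fact 2 (Gaussian Poincaré inequality [18, Theorem 3.20]).** $\operatorname{Var}h(\xi)\le\mathbb E\|\nabla h(\xi)\|^2$.

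**Fact 3 (Van Trees inequality [19], Gaussian case).** Let $\mathbf y=f(\mathbf x)+\sqrt\epsilon\,\mathbf n$, where $\mathbf x,\mathbf n$ are independent standard Gaussian vectors and $f$ has a bounded continuous Jacobian $H(x)$. Every square-integrable estimator $\widehat{\mathbf x}(\mathbf y)$ satisfies
$$\mathbb E(\widehat{\mathbf x}-\mathbf x)(\widehat{\mathbf x}-\mathbf x)^t\succeq\epsilon\left(\epsilon I+\mathbb E[H(\mathbf x)^tH(\mathbf x)]\right)^{-1}.$$
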